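\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{plain}
\title{A One-Hybrid Proof for Differentially Private Hyper-parameter Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the privacy of running a private algorithm a random number of times and releasing the best run. Xiang, Wang, Wang and Wang bound this privacy cost for every $f$-DP base algorithm and every distribution of the number of runs. Their proof uses a reduction to one-to-one score functions, the density of the best score, and an integral formula for the privacy loss.

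We prove the same theorem, with the same constants, directly from the definitions. We move the winning run to the adjacent dataset and then move all the losing runs at once. Each move applies the base guarantee to a single event. The proof covers arbitrary output spaces and tied scores, for which we show that the earlier reduction fails.

As a supplement, we show that for the Gaussian mechanism one score function makes both moves tight as $\delta\to0$.
\end{abstract}

\section{Introduction}
Models trained with differential privacy (DP) \cite{dmns}, for instance by DP-SGD \cite{abadi}, have hyper-parameters, and choosing them takes many runs on the same data. Composition charges for each run, although only one is released.

Liu and Talwar \cite{lt} showed that a random number of runs can be much cheaper: the best of geometrically many $(\eps,0)$-DP runs is $(3\eps,0)$-DP. Papernot and Steinke \cite{ps} extended this to R\'enyi DP and to other distributions. Xiang et al.\ \cite{xiang} then described the base algorithm by its trade-off function $f$. Their main result \cite[Theorem~3]{xiang} is a single formula for all $f$ and all distributions of the number of runs.

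\para{Motivations.} That formula makes two corrections to the base guarantee. It multiplies $\delta$ by the expected number of runs, and it multiplies $e^\eps$ by a constant $M$. The known derivations compute the law of the best run and then estimate a divergence, and they need assumptions on the output space to do so. Can each correction be read directly from the definition of privacy?

\para{This work.} It can, by placing one hybrid between the two datasets. Our contributions are the following.

\para{1) A short proof at full strength (Section~\ref{sec:main}).} The complete argument is Appendix~\ref{app:main}. It invokes no lemma and uses no density, likelihood ratio or divergence. It applies to every measurable score function, including those with ties, which cannot be assumed away (Section~\ref{sec:ties}).

\para{2) Tightness of the two steps (Section~\ref{sec:tight}).} The proof suggests a worst-case score function. With it, the bound for the Gaussian mechanism is attained up to an additive $o(1)$ as $\delta\to0$. The main proof does not depend on this result.

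\section{Background}
\subsection{Differential Privacy (DP)}
Adjacency of datasets is any symmetric relation. All sets and functions below are measurable.

\begin{definition}[Differential privacy \cite{dmns,dr}]
An algorithm $\cM$ is $(\eps,\delta)$-DP if
\[
\Pr[\cM(X)\in S]\le e^\eps\Pr[\cM(X')\in S]+\delta
\]
for every adjacent pair $X,X'$ and every set $S$ of outputs.
\end{definition}

\subsection{Private Hyper-parameter Tuning}
\para{Problem formulation.} We are given a finite family $\Omega$ of private algorithms with outputs in $\mathcal Y$, one per configuration, and a data-independent score function $g:\mathcal Y\to\mathbb R$. The \emph{base algorithm} $\cM$ runs a uniformly random member of $\Omega$. Its output may record which member was chosen. The goal is to release an output with a high score.

\para{Related work on the general bound.} The proof in \cite{xiang} first argues, through R\'enyi divergence, that $g$ may be taken one-to-one. It then writes down the density of the best score and inserts it into a characterization of DP by the tail of the privacy loss \cite[Proposition~7]{steinke}.

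The closest other argument is that of Koskela, Redberg and Wang \cite[Theorem~4.1]{krw}, who adapt \cite[Lemma~7]{ps}. On a finite, totally ordered space, this method expresses each output probability as an increment of a probability generating function and applies joint convexity of divergences. They specialize it to particular distributions. Together with the ratio estimate of \cite{xiang}, it also gives the general bound on such spaces.

\para{Related work on the technique.} Our ingredients have precedents. Fixing the competitors and varying only the winner is the standard step in the analysis of Report Noisy Max \cite[Section~3.3]{dr}, for which a $\delta$ multiplied by the number of candidates appears in \cite[Theorem~3.2]{krw}. Splitting the probability of an output into a winner's factor and a losers' factor goes back to \cite{lt}. It also drives the short proofs for the random-dropping protocols of \cite{cohen,ghazi}. A recent analysis for a truncated negative binomial number of runs uses this split together with random keys \cite{syntheto}. Random tie-breaking labels are folklore. Finally, the ratio estimate \eqref{eq:losers} is from \cite{xiang}; we reprove it in one line.

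\para{Focus of this paper.} The theorem is due to Xiang et al. Our contribution is to carry out the winner/loser split on events, by a hybrid, so that the analytic steps of the earlier proofs are no longer needed.

\section{The Private Selection Protocol}
\subsection{The Algorithm}
Let $\xi$ be a distribution on $\{0,1,2,\dots\}$ with $\xi(0)<1$. Algorithm~\ref{alg:H} is the protocol of \cite{lt,ps}, with the tie rule of \cite[Algorithm~2]{xiang}.

\begin{algorithm}[ht]
\caption{Private selection $\cH$ on dataset $X$}\label{alg:H}
\begin{algorithmic}[1]
\State Draw $k\sim\xi$. If $k=0$, return \textbf{Null}.
\State Draw $y_1,\dots,y_k$ independently from $\cM(X)$.
\State Return the first $y_i$ that maximizes $g(y_i)$.
\end{algorithmic}
\end{algorithm}

\subsection{Why Ties Matter}\label{sec:ties}
Validation accuracy takes finitely many values, so ties occur in practice. For a given base algorithm, a score with ties can leak more than every one-to-one score.

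\begin{example}\label{ex:ties}
Let $k=10$ always, and let $\cM(X)$ and $\cM(X')$ be Bernoulli with parameters $1/2$ and $1/3$. If $g$ is constant, $\cH$ returns its first run, and the two output laws have total variation distance $1/6$. If $g$ is one-to-one, the lower-scored symbol is returned with probabilities $r=2^{-10}$ and $r'\in\{3^{-10},(2/3)^{10}\}$, and the distance is below $0.02$.

The same happens for the R\'enyi divergence of order $2$, which for two Bernoulli laws equals
\[
\log\Big(1+\frac{(r-r')^2}{r'(1-r')}\Big).
\]
For constant $g$ it is $\log 1.125$. For one-to-one $g$ it is below $\log1.06$, since $(r-r')^2/r'\le\max\{r^2/r',r'\}\le(3/4)^{10}$ and $1-r'>0.98$.
\end{example}

Thus the reduction in \cite[Theorem~2]{xiang} does not hold for $\cH$. Its proof divides the mass of a tied class among the symbols in data-independent proportions, whereas in $\cH$ these proportions depend on the data. The main theorem of \cite{xiang} nevertheless holds for every $g$, as we now show.

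\section{Simplified Theoretical Analysis}\label{sec:main}
\subsection{Preliminaries: \texorpdfstring{$f$}{f}-DP}
A \emph{test} sees an output and decides, possibly using its own randomness, whether to reject the hypothesis that the input was $X$. Let $\mathrm{FP}$ be its probability of rejecting on input $X$, and $\mathrm{FN}$ its probability of not rejecting on input $X'$. A \emph{trade-off function} is a convex, continuous, nonincreasing $f:[0,1]\to[0,1]$ with $f(a)\le1-a$.

\begin{definition}[$f$-DP \cite{drs}]\label{def:fdp}
An algorithm is $f$-DP if $\mathrm{FN}\ge f(\mathrm{FP})$ for every ordered adjacent pair $X,X'$ and every test.
\end{definition}

If each member of $\Omega$ is $f$-DP, then so is $\cM$, because its error rates are averages of theirs and $f$ is convex.

Let $\Phi$ be the standard normal c.d.f. For $\mu>0$, an algorithm is \emph{$\mu$-GDP} if it is $G_\mu$-DP, where $G_\mu(a)=\Phi(\Phi^{-1}(1-a)-\mu)$. For $\eps\ge0$, the maximum of $1-G_\mu(a)-e^\eps a$ over $a\in[0,1]$ is \cite{bw,drs}
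\begin{equation}\label{eq:gauss}
\delta_\mu(\eps)=\Phi\Big(\frac\mu2-\frac\eps\mu\Big)-e^\eps\Phi\Big(-\frac\mu2-\frac\eps\mu\Big).
\end{equation}
This function is positive and continuous, and it decreases to $0$. We use it only in the Gaussian special case.

\subsection{Our Contribution: A One-Hybrid Proof}
\para{Notation.} Define the nondecreasing function
\[
\omega(x)=\sum_{k\ge1}k\,\xi(k)\,x^{k-1},\qquad x\in[0,1],
\]
so that $\omega(1)$ is the expected number of runs. Given $\delta_\cH\ge0$, put $\delta=\delta_\cH/\omega(1)$, which is $0$ if $\omega(1)=\infty$. Let $\eps\ge0$ and $M\ge1$ be the least numbers such that, for all $a\in[0,1]$,
\begin{align}
1-f(a)&\le e^\eps a+\delta,\label{eq:eps}\\
\omega(1-a)&\le M\,\omega(f(a)).\label{eq:M}
\end{align}
Then $\eps$ is the value computed by \cite[Algorithm~3]{xiang}, and
\[
M=\max_{a\in[0,1]}\frac{\omega(1-a)}{\omega(f(a))}
\]
whenever this maximum is defined (the ratio at $a=0$ is at least $1$). If no finite $\eps$ or $M$ exists, the bound below is infinite and there is nothing to prove.

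\begin{theorem}[General form {\cite[Theorem~3]{xiang}}, proof in Appendix~\ref{app:main}]\label{thm:main}
If $\cM$ is $f$-DP, then for every $\xi$ and every score function $g$, the protocol $\cH$ is $(\eps_\cH,\delta_\cH)$-DP with
\[
\eps_\cH=\eps+\log M.
\]
\end{theorem}

Taking $f=G_\mu$ gives the bound used for DP-SGD.

\begin{corollary}[Gaussian case {\cite[Corollary~3]{xiang}}]\label{cor:gdp}
If $\cM$ is $\mu$-GDP, then $\cH$ is $(\eps_\cH,\delta_\cH)$-DP with
\[
\eps_\cH=\eps+\sup_{0<a<1}\log\frac{\omega(1-a)}{\omega(G_\mu(a))},
\]
where $\eps\ge0$ is least such that $\delta_\mu(\eps)\le\delta_\cH/\omega(1)$.
\end{corollary}

\para{Intuitive explanation.} By symmetry, we may ask that the first run win, and multiply by $k$. The hybrid draws this run on $X'$ and its competitors on $X$.

With the competitors fixed, winning with an output in $S$ is one event about one run. Moving that run to $X'$ costs $(\eps,\delta)$, and the factor $k$ turns $\delta$ into $\omega(1)\delta$.

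With the winner fixed, every competitor must fall in the same event $A$, the set of runs it beats. Summed over $k$, their contribution is $\omega(\Pr[A])$. Moving all of them to $X'$ therefore costs the single factor $M$.

\subsection{Significance Statement}
\para{Fewer steps.} Of the proof in \cite{xiang}, only the estimate that defines $M$ remains. Two conditionings replace the order-statistics density, the privacy-loss lemma and the manipulation of its tail integral. A random ordering of the runs replaces the reduction theorem for scores. Compared with \cite{ps,krw}, we need no increments of generating functions, no joint convexity, and no extension from finite to general spaces.

\para{Fewer assumptions.} The score may be discrete, continuous or mixed, and it need not determine the released model. The function $f$ need not be symmetric. The distribution $\xi$ may charge $0$ or have infinite mean.

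\section{Further Evaluation}\label{sec:tight}
\subsection{Tightness for the Gaussian Mechanism}
The winner's move is costly on rare outputs that strongly favor $X$. The losers' move is costly at the rank where \eqref{eq:M} is an equality. A score function can incur both costs by placing those outputs at that rank. This is the Gaussian analogue of the three-outcome construction for pure DP in \cite[Example~1]{xiang}; see also \cite[Appendix~D.3]{ps}.

\begin{proposition}[Asymptotic tightness, proof in Appendix~\ref{app:tight}]\label{prop:tight}
Suppose $\xi(1)>0$ and $\omega(1)<\infty$. Let $\cM$ be $\mu$-GDP, with $\cM(X)\sim\mathcal N(\mu,1)$ and $\cM(X')\sim\mathcal N(0,1)$ for some adjacent $X,X'$. Fix $\gamma>0$. For all sufficiently small $\delta_\cH>0$, there is a three-valued score function for which $\cH$ is not $(\eps_\cH-\gamma,\delta_\cH)$-DP, where $\eps_\cH$ is the bound of Corollary~\ref{cor:gdp}.
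\end{proposition}

\subsection{Lessons Learned and Open Problems}
Xiang et al.\ observed a gap between their bound and an audit with the score $g(x)=x$, and asked which score an adversary should choose \cite[Section~VI-C]{xiang}. Proposition~\ref{prop:tight} answers this in the limit $\delta_\cH\to0$: the revealing tail should receive an intermediate rank, determined by $\xi$ and $\mu$. We do not determine the worst score or the exact privacy cost at a fixed $\delta_\cH$ such as $10^{-5}$.

\section{Conclusion}
The $f$-DP bound for private selection follows from one hybrid. The winning run accounts for $\eps$ and all of $\delta_\cH$, and the losing runs account for $\log M$. The argument holds for every output space and score function.

\section{Ethics Considerations}
This work is mathematical and involves no personal data or deployed system.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
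\begin{proof}
Give each run an independent uniform time stamp $u\in[0,1]$, and list the runs by time. They remain i.i.d., so the law of $\cH$ is unchanged. A stamped run $z=(y,u)$ \emph{beats} another if it has a higher score, or the same score and an earlier time. When $k\ge1$, almost surely exactly one run beats all the others, and $\cH$ returns its $y$.

Fix adjacent $X,X'$, and let $P,P'$ be the corresponding laws of one stamped run. Membership in a set $A$ of stamped runs is a test that draws its own stamp. Definition~\ref{def:fdp}, in both orders, gives $1-P(A)\ge f(P'(A))$ and $P'(A)\ge f(1-P(A))$. By \eqref{eq:eps}, \eqref{eq:M} and the monotonicity of $\omega$,
\begin{align}
P(A)&\le e^\eps P'(A)+\delta,\label{eq:winner}\\
\omega(P(A))&\le M\,\omega(P'(A)).\label{eq:losers}
\end{align}

Fix a set $S$ of outputs. For independent stamped runs $z_1\sim U$ and $z_2,z_3,\ldots\sim V$, put
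\[
W(U,V)=\sum_{k\ge1}k\,\xi(k)\Pr[y_1\in S,\ z_1\text{ beats }z_2,\dots,z_k].
\]
By symmetry among the $k$ runs,
\begin{align*}
\Pr[\cH(X)\in S]&=W(P,P)+c,\\
\Pr[\cH(X')\in S]&=W(P',P')+c,
\end{align*}
where $c=\xi(0)\,\mathbf 1\{\textbf{Null}\in S\}$.

\emph{Move the winner.} In each term, condition on $z_2,\dots,z_k$ and apply \eqref{eq:winner} to $z_1$. Since $\sum_k k\,\xi(k)\,\delta\le\delta_\cH$,
\[
W(P,P)\le e^\eps\,W(P',P)+\delta_\cH.
\]

\emph{Move the losers.} Condition instead on $z_1$, and let $A(z_1)$ be the set of runs it beats. By independence,
\[
W(P',V)=\mathbb E_{z_1\sim P'}\big[\mathbf 1\{y_1\in S\}\;\omega\big(V(A(z_1))\big)\big],
\]
so \eqref{eq:losers} gives $W(P',P)\le M\,W(P',P')$.

Combining the two moves with $c\le e^\eps Mc$ yields
\[
\Pr[\cH(X)\in S]\le e^\eps M\,\Pr[\cH(X')\in S]+\delta_\cH.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
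\begin{proof}
Write $P=\mathcal N(\mu,1)$ and $P'=\mathcal N(0,1)$. By the assumptions on $\xi$, the function $\omega$ is continuous and positive on $[0,1]$. The ratio $\omega(1-a)/\omega(G_\mu(a))$ is continuous, is at least $1$, and equals $1$ at both endpoints. It therefore attains its maximum $M$ at some $a\in(0,1)$. Put $b=G_\mu(a)$ and $\theta=\mu+\Phi^{-1}(a)$, so that
\[
P((\theta,\infty))=1-a,\qquad P'((\theta,\infty))=b.
\]

Let $t=\eps/\mu+\mu/2$ and $s=t-\gamma/(2\mu)$. As $\delta_\cH\to0$ we have $\eps\to\infty$, so eventually $s>\theta$ and $\delta=\delta_\mu(\eps)$. Define
\[
g(x)=\begin{cases}
0,&\theta<x\le s,\\
1,&x>s,\\
2,&x\le\theta.
\end{cases}
\]
Let $S=(s,\infty)$, $p=P(S)$ and $p'=P'(S)$. On $S$ the likelihood ratio $e^{\mu x-\mu^2/2}$ is at least $e^{\eps-\gamma/2}$, so $p\ge e^{\eps-\gamma/2}p'$.

The output of $\cH$ lies in $S$ exactly when all runs exceed $\theta$ and not all of them lie in $(\theta,s]$. Hence
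\begin{align*}
\Pr[\cH(X)\in S]&=\sum_{k\ge1}\xi(k)\big[(1-a)^k-(1-a-p)^k\big]\\
&\ge p\,\omega(1-a-p),\\
\Pr[\cH(X')\in S]&=\sum_{k\ge1}\xi(k)\big[b^k-(b-p')^k\big]\le p'\,\omega(b).
\end{align*}
Using $e^{\eps_\cH}\omega(b)=e^\eps\omega(1-a)$, we obtain
\begin{multline*}
\Pr[\cH(X)\in S]-e^{\eps_\cH-\gamma}\Pr[\cH(X')\in S]\\
\ge p\,\big[\omega(1-a-p)-e^{-\gamma/2}\omega(1-a)\big].
\end{multline*}
As $\delta_\cH\to0$, we have $p\to0$, and the bracket tends to a positive constant. On the other hand, \eqref{eq:gauss} gives
\[
\delta_\cH\le\omega(1)\,\Phi(\mu-t)=o\big(\Phi(\mu-s)\big)=o(p),
\]
because $t-s$ is a positive constant and $s\to\infty$. The difference above therefore exceeds $\delta_\cH$ for all sufficiently small $\delta_\cH$.
\end{proof}

\end{document}
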